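# On an inequality between the dip and the critical bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The dip and bandwidth tests of modality are known to detect certain smooth local alternatives at the same rate. We show that this reflects a one-sided relation between the two statistics. Suppose the sampled distribution is continuous, with density at least $a>0$ on the interval where modes are counted. Then, for the critical bandwidth $\hat h$ and the dip $\widehat D$, the ratio $a\hat h/(n\widehat D^2)$ has an exponentially bounded tail, uniformly in the distribution and in the sample size $n$. No smoothness or shape is assumed, and the result holds for any fixed number of modes. For such alternatives, with $a$ fixed and deterministic critical points of the usual orders, consistency of the bandwidth test at all levels therefore implies the same for the dip test. The converse is false: for each $\alpha\in(1/5,3/5)$, the bandwidth test has asymptotic power equal to its level against some alternatives at distance of order $n^{-\alpha}$ from unimodality. For densities on an interval that are bounded away from zero and infinity, we find all possible pairs of polynomial rates of the two statistics.

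*AMS classification:* primary 62G10; secondary 62G07, 62G30

*Keywords:* Bandwidth test; Dip test; Excess mass test; Exponential inequality; Local alternative hypothesis; Total positivity

## 1. Introduction

The distance of a sample from unimodality can be measured by moving its empirical distribution function, or by smoothing it. The first approach gives the dip $\widehat D$ of Hartigan and Hartigan (1985), which is the uniform distance to the class of unimodal distribution functions. The second gives the critical bandwidth $\hat h$ of Silverman (1981), which is the least amount of Gaussian smoothing that leaves one mode. A third statistic, the excess mass of Müller and Sawitzki (1991), equals $2\widehat D$. They noted this identity, and Cheng and Hall (1998a) proved it.

Suppose the sampled density $f$ is smooth, with a single mode $x_0$ at which $f''(x_0)<0$. Under their respective regularity conditions, Cheng and Hall (1998a) and Mammen et al. (1992) showed that

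$$n^{3/5}\widehat D\to\{f(x_0)^3/|f''(x_0)|\}^{1/5}Z,\qquad n^{1/5}\hat h\to\{f(x_0)/f''(x_0)^2\}^{1/5}Z' \tag{1.1}$$

in distribution, where the laws of $Z$ and $Z'$ do not depend on $f$. Cheng and Hall also showed that both tests just detect perturbations of the distribution function with height $n^{-3/5}$ and width $n^{-1/5}$. They concluded that the tests have similar powers. Calibration was studied by Cheng and Hall (1998b, 1999) and Hall and York (2001), and Ameijeiras-Alonso et al. (2019) used the critical bandwidth to calibrate the excess mass. In this literature the statistics are compared through separate limit theorems for smooth densities, or by simulation. We know of no earlier bound for the critical bandwidth in terms of the dip.

There is a hint of such a bound in (1.1). If we divide $f(x_0)\hat h$ by $n\widehat D^2$, then the powers of $n$ cancel, and so do the unknown constants. Is this peculiar to quadratic modes, or are the two statistics related whatever the distribution? We shall prove that, for every continuous distribution whose density is at least $a$ on the interval where modes are counted,

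$$P(a\hat h>t\,n\widehat D^2)\le Ce^{-t/C}\qquad\text{for all } n\ge1 \text{ and } t>0, \tag{1.2}$$

where $C$ is an absolute constant. Section 2 presents this result for any number of modes. It also describes all the joint polynomial rates that can occur when the density is bounded above as well.

Since (1.2) does not assume the null hypothesis, it compares the tests against arbitrary sequences of alternatives satisfying the lower bound. In Section 3 we deduce that the dip test detects, in a sense defined there, all those that the bandwidth test detects. We also show that the bandwidth test can miss departures almost as large as $n^{-1/5}$. Proofs are given in Section 4.

## 2. The two statistics, and result (1.2)

Let $X_1,\dots,X_n$ be a random sample from a continuous distribution $G$, with empirical distribution function $\widehat F$. We write $H(J)$ for the mass that a distribution $H$ gives to an interval $J$, and $|J|$ for the length of $J$.

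Fix $k\ge1$. Let $\mathscr U_k$ be the class of distribution functions having a density with at most $k$ modes. Thus, for some $m_1\le\dots\le m_{2k-1}$, the density is alternately nondecreasing and nonincreasing, in that order, on the $2k$ open intervals determined by these points. Put

$$D_k(H)=\inf_{U\in\mathscr U_k}\ \sup_x|H(x)-U(x)|,\qquad \widehat D_k=D_k(\widehat F).$$

Then $\widehat D_1$ is the dip. For larger $k$, see Hartigan (2000) and Davies and Kovac (2004). Note that $\widehat D_k\ge1/(2n)$. (Atoms are sometimes allowed at the modes. Spreading each over a short interval shows that, for $n>k$, this changes $\widehat D_k$ by a factor of at most 3.)

Let $K$ be the standard normal density, and define

$$K_h(x)=h^{-1}K(x/h),\qquad \hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$

Isolated observations in the tails produce modes of $\hat f_h$ while hardly affecting the dip. Like Hall and York (2001), we therefore count modes in a compact interval $\mathscr I$:

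$$\hat h_k=\sup\{h\le\tfrac12|\mathscr I|:\ \hat f_h\text{ has more than }k\text{ modes in }\mathscr I\},$$

with $\sup\emptyset=0$. If $\mathscr I$ contains the data, this is Silverman's critical bandwidth. Indeed, all modes then lie in $\mathscr I$, their number is nonincreasing in $h$ (Silverman, 1981), and $\hat f_h$ is log-concave for $h\ge\frac12|\mathscr I|$.

Our only assumption is that, for some $a>0$,

$$G\text{ is continuous, and }G(J)\ge a|J|\text{ for every interval }J\subseteq\mathscr I. \tag{2.1}$$

**Theorem 2.1.** *There is a constant $C_k$, depending only on $k$, such that under (2.1),*

$$P(a\hat h_k>t\,n\widehat D_k^2)\le C_k\exp(-t/C_k)\qquad\text{for all }n\ge1\text{ and }t>0.$$

The proof has a deterministic part and a probabilistic part. Call an interval *straight* if $\widehat F$ stays within $2\widehat D_k$ of some linear function on it. The deterministic part, Lemma 4.2, shows that whenever $\hat f_h$ has more than $k$ modes, there is a straight interval of length proportional to $h$ near one of its stationary points. The probabilistic part shows that straight intervals cannot hold many observations. It needs no lower bound on the density.

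**Theorem 2.2.** *Let $M$ be the largest number of observations in a straight interval. For every continuous $G$, and all $n\ge 1$ and $t>0$,*

$$P\{M>t(n\widehat D_k)^2\}\le16\exp[-t/\{50(k+1)\}^2].$$

To see what other relations hold between the statistics, take $\mathscr I=[0,1]$ and fix $0<a<1<b$. Say that $(\alpha,\beta)\in\mathbb R^2$ is *attainable* if there are distributions $G_n$ on $[0,1]$, with densities between $a$ and $b$, such that for $n$-samples from $G_n$,

$$\widehat D_k=n^{-\alpha+o_p(1)}\qquad\text{and}\qquad\hat h_k=n^{-\beta+o_p(1)}.$$

**Theorem 2.3.** *For each $k$, the pair $(\alpha,\beta)$ is attainable if and only if*

$$0\le\beta\le\tfrac13\qquad\text{and}\qquad\beta\le\alpha\le\tfrac12(1+\beta).$$

This set is a quadrilateral, and Theorem 2.1 gives the edge $\alpha=\frac12(1+\beta)$. The rates at (1.1) lie on that edge. Its endpoints have $\alpha=\frac12$, the exponent of the dip for uniform samples, and $\alpha=\frac23$, the exponent found by Kiefer and Wolfowitz (1976) for convex approximation of $\widehat F$.

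## 3. Power of the dip and bandwidth tests

Let $\eta=n^{-1/5}$. As in Cheng and Hall (1998a), the dip test rejects when $\widehat D_k>\eta^3u$, and the bandwidth test rejects when $\hat h_k>\eta v$. The constants $u,v>0$ determine the levels. We say that a test *detects* a sequence $G_n$ if, for every value of its constant, its rejection probability under $G_n$ tends to 1.

**Theorem 3.1** (Dip test). *Suppose each $G_n$ satisfies (2.1), with the same $a$ and $\mathscr I$. Then for all $n$, $u$ and $v$,*

$$P_{G_n}(\hat h_k>\eta v,\ \widehat D_k\le\eta^3u)\le C_k\exp\{-av/(C_ku^2)\}. \tag{3.1}$$

*Hence, if the bandwidth test detects $G_n$, so does the dip test.*

When $k=1$ the conclusion also holds for the excess mass test. To show that the converse fails, we perturb a distribution $F$ on $\mathscr I=[0,1]$ whose density $f$ satisfies the following condition:

$$\begin{gathered}f\text{ is positive and has two continuous derivatives on }[0,1];\\ f'\text{ vanishes there only at }x_0\in(0,1),\text{ and }f''(x_0)<0.\end{gathered} \tag{3.2}$$

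**Theorem 3.2** (Bandwidth test). *Let $k=1$ and $\mathscr I=[0,1]$.*

(a) *Assume (3.2), let $\frac15<\alpha<\frac35$, and put $\lambda=n^{-\alpha}$. There is an infinitely differentiable, compactly supported $\Psi$ such that, for large $n$,*

$$G_n(x)=F(x)+\lambda\Psi\{(x-x_0)/\lambda\}$$

*is a distribution function with density bounded away from zero and infinity on $\mathscr I$, uniformly in $n$, and $D_1(G_n)$ is of exact order $n^{-\alpha}$. The dip test detects $G_n$, but for every $v>0$,*

$$P_{G_n}(\hat h_1>\eta v)-P_F(\hat h_1>\eta v)\to0. \tag{3.3}$$

(b) *If distributions $G_n$ on $[0,1]$ have uniformly bounded densities and $n^{1/5}D_1(G_n)\to\infty$, then the bandwidth test detects $G_n$.*

The agreement found by Cheng and Hall (1998a) thus depends on the width of their perturbations. Narrower ones can be far higher and still escape the bandwidth test. Part (b) shows that the exponent $\frac15$ in part (a) cannot be lowered for bounded densities.

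These results concern detection with deterministic critical points. They do not rank the tests at a common level when both limiting powers are below 1, and they do not treat bootstrap calibration.

## 4. Technical arguments

Throughout, $r=2k+2$ and $\delta=n\widehat D_k\ge\frac12$.

Call $U\in\mathscr U_k$ *smooth* if its density is compactly supported and continuously differentiable. The smooth members are uniformly dense in $\mathscr U_k$: approximate each monotone piece of the density in $L_1$ by a monotone step function, round off the steps, and normalize. For smooth $U$ we may take $m_1<\dots<m_{2k-1}$, placing any spare points to the right of the support.

Suppose $J_1<\dots<J_{2k+1}$ are disjoint intervals of equal positive length. For any distribution $H$, real $\tau$ and $\varepsilon>0$,

$$H(J_j)\ge\tau+2\varepsilon\ \ (j\text{ odd}),\quad H(J_j)\le\tau-2\varepsilon\ \ (j\text{ even})\quad\Longrightarrow\quad D_k(H)\ge\varepsilon. \tag{4.1}$$

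Otherwise some smooth $U$ would have $U(J_j)$ alternately above and below $\tau$. Then $U''$ would take the signs $-,+,\dots,-,+$ at $2k$ increasing points, which is impossible in $\mathscr U_k$.

Say that $r$ adjacent intervals of equal length form an *$s$-zigzag about $L$* if the numbers of observations in them are alternately at least $L+2s$ and at most $L-2s$, starting with either. By (4.1), the presence of an $s$-zigzag implies $\delta\ge s$.

We need five lemmas. The first three are used for Theorem 2.1, and the last two for Theorems 2.3 and 3.2.

**Lemma 4.1.** *There is $\gamma\in(0,1)$, depending only on $k$, with the following property. If $x_1<\dots<x_{2k}$ and $\chi=\sum_ic_iK(\cdot-x_i)$, then for some $i$, each of $[x_i-1,x_i]$ and $[x_i,x_i+1]$ contains an interval of length $\gamma$ on which $|\chi|\ge\gamma\int|\chi''|$.*

**Proof.** Suppose not, and take a sequence of counterexamples with $\gamma\to0$. None is identically zero. Pass to a subsequence along which each gap $x_{i+1}-x_i$ converges in $[0,\infty]$, and split the points into clusters at the gaps that diverge.

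For a cluster $x_p,\dots,x_q$ and $p\le j\le q$, let $e_j(y)$ be the divided difference of $x\mapsto K(y-x)$ at $x_p,\dots,x_j$. The functions $e_p,\dots,e_q$ span the same space as $K(\cdot-x_p),\dots,K(\cdot-x_q)$. By the Hermite–Genocchi formula, $e_j(y)$ equals $(-1)^{j-p}/(j-p)!$ times the average of $K^{(j-p)}(y-\sum_{i=p}^jt_ix_i)$ over the simplex of weights $(t_p,\dots,t_j)$.

It follows that $\int|e_j''|$ is bounded, that $e_j(x_p+\cdot)$ converges uniformly, and that $e_j\to0$ uniformly within distance 1 of any other cluster. The limits of $e_j(x_p+y)$, $p\le j\le q$, are confluent divided differences. They span the same space as the functions $K(y)y^le^{zy}$, where $z$ runs over the distinct limits of $x_i-x_p$ in the cluster and $l$ is less than the multiplicity of $z$. They are therefore real analytic and linearly independent.

Rescale each $\chi$ so that its largest coefficient in the basis $e_1,\dots,e_{2k}$ has modulus 1, and pass to a subsequence along which the coefficients converge. Then $\int|\chi''|$ is bounded. For some cluster, $\chi(x_p+\cdot)$ converges uniformly on $[-1,1]$ to a nonzero analytic function. This limit is bounded away from zero on a subinterval of $[-1,0]$ and on a subinterval of $[0,1]$, a contradiction. □

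The test function in the next proof is chosen as in the classical theory of variation-diminishing kernels (Karlin, 1968).

**Lemma 4.2.** *If $\hat f_h'$ vanishes at $x_1<\dots<x_{2k}$, then for some $i$, each of $[x_i-h,x_i]$ and $[x_i,x_i+h]$ contains a straight interval of length $\gamma h$.*

**Proof.** By a change of scale, take $h=1$. Choose a smooth $U\in\mathscr U_k$ with $d=\sup|U-\widehat F|\le\frac85\widehat D_k$. There is a nonzero $\chi=\sum_ic_iK(\cdot-x_i)$ vanishing at the $2k-1$ turning points $m_j$ of $U$.

The function $\chi/K$ is a combination of $2k$ real exponentials, so it has at most $2k-1$ real zeros, counting multiplicity. Thus $\chi$ changes sign exactly at the $m_j$, and $\chi U''$ has constant sign. Also $\int\chi'\,d\widehat F=-\sum_ic_i\hat f_1'(x_i)=0$. Integrating by parts twice,

$$\int|\chi U''|=\Big|\int\chi'\,d(U-\widehat F)\Big|=\Big|\int\chi''\,(U-\widehat F)\Big|\le d\int|\chi''|.$$

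If $J$ is either of the intervals given by Lemma 4.1, then $\int_J|U''|\le d/\gamma$. On $J$, the function $U$ differs from its chord by at most $\frac14|J|\int_J|U''|\le d/4$. Hence $\widehat F$ differs from that chord by at most $5d/4\le2\widehat D_k$. □

**Lemma 4.3.** *Assume (2.1). Let $s\ge1$ be an integer, let $\mu\ge64rs$, and let $J_1,J_2,\dots$ be fixed disjoint subintervals of $\mathscr I$ of length $\mu/(na)$. Let $S_j$ be the event that $J_j$ contains at most $\mu/2$ observations. Then, for an absolute constant $C$,*

$$P\Big(\{\delta<s\}\cap\bigcup_jS_j\Big)\le Ce^{-\mu/16}.$$

**Proof.** Put $\mu_j=nG(J_j)\ge\mu$, and let $Q$ be the law of a Poisson process with intensity measure $nG$. By Chernoff's bound, both $P(S_j)$ and $Q(S_j)$ are at most $e^{-\mu_j/8}$.

Cut $J_j$ into 16 parts of equal length, and select one of least $G$-mass. Cut that part into $r$ cells of equal length. Their expected counts are each at least $\mu/(16r)\ge4s$, and have sum at most $\mu_j/16$. Let $Z_j$ be the event that the counts are $4s,0,\dots,4s,0$. Since $x^{4s}/(4s)!\ge1$ for $x\ge4s$,

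$$Q(Z_j)\ge e^{-\mu_j/16},\qquad\text{and so}\qquad Q(S_j)\le e^{-\mu/16}Q(Z_j).$$

On $Z_j$ there is an $s$-zigzag, so no $Z_j$ occurs when $\delta<s$. For any group of indices, independence under $Q$ gives

$$Q\Big(\bigcup_jS_j\cap\bigcap_lZ_l^c\Big)\le e^{-\mu/16}\sum_jQ(Z_j)\prod_{l\ne j}Q(Z_l^c)\le e^{-\mu/16}, \tag{4.2}$$

because the sum is the probability that exactly one $Z_j$ occurs.

Now $P$ is $Q$ conditioned on there being $n$ points. If an event depends only on the points in a set of $G$-mass $p\le\frac12$, its $P$-probability exceeds its $Q$-probability by a factor of at most

$$\max_i\Pr\{\mathrm{Poisson}(n(1-p))=i\}\big/\Pr\{\mathrm{Poisson}(n)=n\}.$$

By Stirling's formula this factor is bounded by an absolute constant. The intervals with $G(J_j)\le\frac14$ can be arranged in at most four groups, each of mass at most $\frac12$, and we apply (4.2) to each group. There are at most three other intervals, and each has $P(S_j)\le e^{-\mu/8}$. □

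**Lemma 4.4.** *Let $G_n$ be distributions on $\mathscr I=[0,1]$ with densities at most $b$, and let $h=h_n\ge n^{-1/2}$ be nonrandom. Put $\omega(h)=\sup_{|J|\le h}|\widehat F(J)-G_n(J)|$. Then, for $j=0,1,2$,*

$$\omega(h)=O_p\Big\{\Big(\frac{h\log n}{n}\Big)^{1/2}\Big\},\qquad\sup|\hat f_h^{(j)}-E\hat f_h^{(j)}|=O_p\Big\{\Big(\frac{\log n}{nh^{2j+1}}\Big)^{1/2}\Big\}, \tag{4.3}$$

*and*

$$P(\hat h_k<h,\ \widehat D_k>3bh)\to0. \tag{4.4}$$

**Proof.** For the first bound, apply Bernstein's inequality to the $O(n^2)$ subintervals of $[0,1]$ with endpoints in $n^{-1}\mathbb Z$ and length at most $h+2/n$. For the second, put $R=\widehat F-G_n$ and use

$$\hat f_h^{(j)}(x)-E\hat f_h^{(j)}(x)=h^{-j-1}\int K^{(j+1)}(z)\{R(x-hz)-R(x)\}\,dz.$$

The term in braces has modulus at most $(1+|z|)\omega(h)$. Finally, if $\hat h_k<h$ then $\widehat F*K_h\in\mathscr U_k$, and so

$$\widehat D_k\le\sup|\widehat F-\widehat F*K_h|\le\{bh+\omega(h)\}\int(1+|z|)K(z)\,dz\le2bh+o_p(h).\qquad\square$$

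**Lemma 4.5.** *Let $0<\alpha<1$ and $\theta,\kappa>0$, and put $\lambda=n^{-\alpha}$. There is an infinitely differentiable $\Psi$, supported in $[-1,1]$ and with $|\Psi'|\le\kappa/2$, such that $\Delta_n(x)=\lambda\Psi\{(x-x_0)/\lambda\}$ has the following properties.*

(a) *The first two derivatives of $\Delta_n'*K_h$ are $O(n^{-1})$, uniformly in $x$ and in $h\ge\lambda n^\theta$.*

(b) *Suppose $F_n$ and $G_n=F_n+\Delta_n$ are distribution functions, and the densities of $F_n$ are uniformly bounded and vary by $o(1)$ on $[x_0-\lambda,x_0+\lambda]$. Then for some $c>0$ we have $D_k(G_n)\ge c\lambda$ for large $n$, and $P_{G_n}(\widehat D_k\ge c\lambda)\to1$.*

**Proof.** Take an integer $q\ge\max(3/\theta,2k+1)$. Put $\Psi=\rho^{(q-1)}$, where $\rho$ is a sufficiently small nonzero multiple of a smooth bump function on $[-1,1]$. After $q$ integrations by parts, the $j$th derivative of $\Delta_n'*K_h$ is seen to be $O\{h^{-j}(\lambda/h)^{q+1}\}$. This gives (a).

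The function $\Psi'$ is orthogonal to all polynomials of degree less than $q$, so it changes sign at least $q$ times. Hence there are $2k+1$ disjoint closed intervals of equal length on which it is alternately positive and negative, starting with positive. Apply (4.1) to their images under $y\mapsto x_0+\lambda y$. This bounds $D_k(G_n)$ below. It also bounds $\widehat D_k$, since the empirical masses of the images differ from their $G_n$-masses by $O_p\{(\lambda/n)^{1/2}\}=o_p(\lambda)$. □

The next proof counts local modifications of the sample, in the spirit of the pattern argument of Kesten (1963). It uses modifications in opposite pairs, as one does with Gaussian shifts, so that the unknown distribution cancels.

**Proof of Theorem 2.2.** For $s=1,2,4,\dots$, let $A_s=\{s/2\le\delta<s\}$. These events partition the sample space.

Fix $s$ and put $L=100rs^2$. Call the order statistics whose ranks are congruent to 1 modulo $rL+1$ *markers*, and the open intervals between successive markers *blocks*. Each block holds $rL$ observations. Divide it into $r$ cells of equal length, and call it *balanced* if every cell count is within $5s$ of $L$. Let $B_s$ be the number of balanced blocks. We claim that

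$$E\{(2^{B_s}-1)1_{A_s}\}\le P(s\le\delta<8s). \tag{4.5}$$

To prove this, condition on the markers. The count vectors of the blocks are then independent and multinomial. Given the counts as well, the observations in each cell form a random sample from $G$ restricted to that cell. These samples are independent of each other and of the observations beyond the last marker.

Let $p$ be the probability function of the count vector of one block. Let $\nu=(\nu_1,\dots,\nu_r)$ be a balanced vector with $p(\nu)>0$, and put $e=7s(1,-1,\dots,1,-1)$. The cell probabilities cancel in the ratio

$$\frac{p(\nu+e)\,p(\nu-e)}{p(\nu)^2}=\prod_{i=1}^r\prod_{l=1}^{7s}\Big(1-\frac{7s}{\nu_i+l}\Big)\ge1-\frac{49rs^2}{95rs^2}>\frac14 .$$

The inequality of arithmetic and geometric means now gives

$$p(\nu+e)+p(\nu-e)\ge p(\nu). \tag{4.6}$$

Both $\nu+e$ and $\nu-e$ are $s$-zigzags about $L$.

Let $N$ be an array of counts for all the blocks, with $P(N)>0$ and $P(A_s\mid N)>0$. Call $N'$ an *image* of $N$ if it is obtained by choosing a nonempty set of balanced blocks and adding $e$ or $-e$ to each. Images have three properties.

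First, by (4.6) and independence, the images of $N$ have total probability at least $(2^{B_s}-1)P(N)$.

Secondly, different arrays $N$ have no image in common. Indeed, $N$ has no block that is an $s$-zigzag about $L$, because $P(A_s\mid N)>0$. The altered blocks are therefore exactly the blocks of $N'$ that are such zigzags, and the first count in each shows which sign was used.

Thirdly,

$$P(s\le\delta<8s\mid N')\ge P(A_s\mid N). \tag{4.7}$$

To see this, draw a sample conditionally on $N$. From each cell whose count is to fall, delete $7s$ observations at random. To each cell whose count is to rise, add $7s$ independent draws from $G$ restricted to that cell. The new sample has the conditional law given $N'$. Gains and losses alternate and cancel within each block, so $n\widehat F$ changes by at most $7s$ everywhere, and $\delta$ changes by at most $7s$. If the old sample lay in $A_s$, the new one thus has $\delta<8s$. It also has $\delta\ge s$, since it contains an $s$-zigzag. This proves (4.7).

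The three properties give

$$\sum_N(2^{B_s}-1)P(N)P(A_s\mid N)\le\sum_{N'}P(N')P(s\le\delta<8s\mid N').$$

Averaging over the markers yields (4.5).

Define $B=B_s$ on $A_s$. Any number lies in at most three of the intervals $[s,8s)$, so summing (4.5) over $s$ gives $E(2^B)\le4$.

It remains to relate $B$ to $M$. On $A_s$, suppose the two markers of a block lie in a straight interval. Then $n\widehat F$ is within $2s$ of a linear function on the closed block. If $\tau$ is the increment of that function over one cell, each cell count is within $4s$ of $\tau$, and $|rL-r\tau|\le4s$. Since $r\ge4$, the block is balanced.

An interval with $M$ observations contains at least $\lfloor M/(rL+1)\rfloor$ markers. On $A_s$ we have $rL+1\le101r^2s^2\le1616(k+1)^2\delta^2$. Therefore

$$B\ge\frac{M}{1616(k+1)^2\delta^2}-2.$$

The theorem follows from Markov's inequality, since $1616/\log2<50^2$. □

**Proof of Theorem 2.1.** By enlarging $C_k$ we may assume that $t\ge512r/\gamma$. For $s=1,2,4,\dots$, put $\mu=\gamma ts^2/8$, so that $\mu\ge64rs$. Starting from the left endpoint of $\mathscr I$, lay down as many consecutive intervals $J_j\subseteq\mathscr I$ of length $\mu/(na)$ as possible.

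Suppose that $A_s$ occurs and $a\hat h_k>tn\widehat D_k^2=t\delta^2/n$. Then $\hat f_h$ has more than $k$ modes in $\mathscr I$ for some $h\le\frac12|\mathscr I|$ with $nah>ts^2/4$. It has at least $2k$ stationary points there. For any $x\in\mathscr I$, one of $[x-h,x]$ and $[x,x+h]$ lies in $\mathscr I$. Lemma 4.2 therefore provides a straight subinterval of $\mathscr I$ of length $\gamma h>2\mu/(na)$.

This subinterval contains some $J_j$. Either $J_j$ holds at most $\mu/2$ observations, or $M>\mu/2>\gamma t\delta^2/16$. By Lemma 4.3,

$$P(a\hat h_k>tn\widehat D_k^2)\le P(M>\gamma t\delta^2/16)+C\sum_s\exp(-\gamma ts^2/128).$$

Theorem 2.2 completes the proof. □

In the remaining proofs we use the fact that, if $f$ is Lipschitz on $[0,1]$ and zero elsewhere, then

$$(f*K_h)'(x)=\int_0^1f'(z)K_h(x-z)\,dz+f(0)K_h(x)-f(1)K_h(x-1). \tag{4.8}$$

**Proof of Theorem 2.3.** *Necessity.* Since $\hat h_k\le\frac12$, we have $\beta\ge0$. Theorem 2.1 gives $\alpha\le\frac12(1+\beta)$.

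Next let $h=n^{-1/3-\varepsilon}$, where $0<\varepsilon<\frac16$. If $\hat h_k<h$, then by (4.3),

$$\int|\hat f_h'|\le2k\sup\hat f_h\le2kb+o_p(1).$$

However, uniformly in $x\in[0,1]$, the variance of $\hat f_h'(x)$ is at least a constant multiple of $(nh^3)^{-1}$, which diverges, and its Lyapunov ratio is $O\{(nh)^{-1/2}\}$. By the Berry–Esseen theorem, $P\{|\hat f_h'(x)|\le T\}\to0$ uniformly in $x\in[0,1]$, for every $T$. Fubini's theorem then shows that $\int|\hat f_h'|\to\infty$ in probability. Hence $P(\hat h_k<h)\to0$, and $\beta\le\frac13$. Applying (4.4) with $h=n^{-\beta+\varepsilon}$ now gives $\alpha\ge\beta$.

*Sufficiency.* The attainable set is closed, by a diagonal argument. We may therefore assume that $0<\beta<\frac13$ and $\beta<\alpha<\frac12(1+\beta)$. Put $w=n^{-\beta}$, $\theta=\frac12(\alpha-\beta)$, $\kappa=\min(1-a,b-1)$ and $x_0=\frac12$. Let $F_n$ have density

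$$f_n(x)=c_n-\kappa\max(|x-\tfrac12|,w),\qquad0\le x\le1,$$

where $c_n$ makes the integral 1. Let $G_n=F_n+\Delta_n$, with $\Delta_n$ from Lemma 4.5. For large $n$, the density of $G_n$ lies between $a$ and $b$.

By Lemma 4.5(b), $\widehat D_k\ge c\lambda$ with probability tending to 1. For an upper bound we use the interpolation device of Kiefer and Wolfowitz (1976). Form a histogram with central bin $[\frac12-w,\frac12+w]$, and other bins of a common length $l\sim n^{-1/3}\log n$. Its expected heights fall by at least $\kappa l/2$ at each step away from the centre. By (4.3), the errors in the heights are uniformly $o_p(l)$, so the histogram is unimodal with probability tending to 1. Its distribution function differs from $\widehat F$ by at most

$$2\omega(2w)+\lambda\sup|\Psi|+\kappa l^2=O_p(\lambda).$$

Thus $\widehat D_k=n^{-\alpha+o_p(1)}$.

Now fix $0<\varepsilon<\min(\beta,\theta)$, and first take $h=wn^\varepsilon$. For $\frac12+h\le x\le1$, formula (4.8) gives

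$$(f_n*K_h)'(x)\le-\kappa\Big(\int_0^1K-\int_1^\infty K\Big)+o(1)$$

uniformly, and the quantity in parentheses is positive. The symmetric bound holds on $[0,\frac12-h]$. Also $h(f_n*K_h)''(\frac12+hy)\to-2\kappa K(y)$ uniformly in $|y|\le1$. By (4.3) and Lemma 4.5(a), these statements remain true with $\hat f_h$ in place of $f_n*K_h$, up to errors that are uniformly $o_p(1)$. So $\hat f_h$ is unimodal, and $\hat h_k\le h$, with probability tending to 1.

Finally, take $h=wn^{-\varepsilon}$. Fix an integer $m$ and put $z_j=\frac12+jw/(2m+1)$ for $1\le j\le2m$. These points are at least $hn^\varepsilon/(2m+1)$ from each other and from the ends of the plateau of $f_n$. By Lemma 4.5(a) and the central limit theorem, the variables $(nh^3)^{1/2}\hat f_h'(z_j)$ converge jointly to independent, centred, nondegenerate normal variables. Each pair $z_{2j-1},z_{2j}$ at which the signs are $+,-$ encloses a mode. Hence

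$$\liminf_{n\to\infty}P(\hat h_k\ge h)\ge\Pr\{\mathrm{Binomial}(m,\tfrac14)>k\}.$$

Letting $m\to\infty$, we conclude that $\hat h_k=n^{-\beta+o_p(1)}$. □

**Proof of Theorem 3.1.** On the event in (3.1) we have $n\widehat D_k^2\le\eta u^2$, and so $a\hat h_k>(av/u^2)\,n\widehat D_k^2$. Theorem 2.1 gives (3.1). If the bandwidth test detects $G_n$, the right side of (3.1) bounds $\limsup P_{G_n}(\widehat D_k\le\eta^3u)$ for every $v$. Let $v\to\infty$. □

**Proof of Theorem 3.2.** Part (b) follows from (4.4) with $h=2\eta v$, since $\widehat D_1\ge D_1(G_n)-O_p(n^{-1/2})$.

For part (a), take $\Psi$ from Lemma 4.5, with $\theta=\frac12(\alpha-\frac15)$ and $\kappa=\min_{[0,1]}f$. Since $F\in\mathscr U_1$, we have $D_1(G_n)\le\lambda\sup|\Psi|$. Lemma 4.5(b) gives the matching lower bound. It also shows that the dip test detects $G_n$, because $\lambda/\eta^3\to\infty$.

To prove (3.3) we use the local approximation of Mammen et al. (1992). Put $h=\eta v$. Strict local maxima persist under small changes of bandwidth, so $\hat h_1>h$ if and only if $\hat f_h$ has at least two modes. Define

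$$V_n(y)=\eta^{-1}\hat f_h'(x_0+\eta y),\qquad W_n=V_n-EV_n.$$

Everything below holds both under $F$ and under $G_n$. By Lemma 4.5(a), the perturbation changes $EV_n$ and its derivative by $o(1)$, uniformly.

The sampled densities are bounded, so $W_n(y)$, $W_n'(y)$ and $W_n''(y)$ have variances bounded uniformly in $n$ and $y$. The inequality $\sup_{[j,j+1]}W_n^2\le2\int_j^{j+1}(W_n^2+W_n'^2)$ shows that these suprema have uniformly bounded means.

By (3.2), $|f'(x)|$ is at least a positive multiple of $|x-x_0|$ on $[0,1]$. For $x\in[0,1]$, the integral in (4.8) equals $f'(x)\int_0^1K_h(x-z)\,dz+O(h)$, and the factor multiplying $f'(x)$ exceeds $\frac13$ for large $n$. Each boundary term in (4.8) either has the sign of $f'(x)$ or is exponentially small. Hence there are $c,T_0>0$ such that, for large $n$, $|EV_n(y)|\ge c|y|$ whenever $|y|\ge T_0$ and $x_0+\eta y\in[0,1]$. For integers $T\ge T_0$, Markov's inequality gives

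$$P\{\hat f_h\text{ has a mode }x\text{ with }|x-x_0|\ge\eta T\}\le C\sum_{j\ge T}j^{-2}, \tag{4.9}$$

where $C$ does not depend on $n$ or $T$.

On $[-T,T]$, the function $EV_n(y)$ converges in $C^1$ to $f''(x_0)y$. The variance bounds make $W_n$ tight in $C^1[-T,T]$. Since $\lambda=o(\eta)$, the sampled density at $x_0+\eta z$ converges boundedly to $f(x_0)$ for each $z\ne0$. By Lindeberg's theorem, $W_n$ therefore converges in distribution to a centred Gaussian process $W$ with covariance

$$f(x_0)\int K_v'(y-z)K_v'(y'-z)\,dz.$$

Thus $V_n$ has the same limit $V(y)=f''(x_0)y+W(y)$ under $F$ and under $G_n$.

Bulinskaya's lemma states that a process with $C^1$ paths and uniformly bounded one-dimensional densities on a compact interval almost surely has no zero at which its derivative vanishes (Cramér and Leadbetter, 1967). It applies to $V$, and also $V(\pm T)\ne0$ almost surely. The number of downcrossings of zero in $[-T,T]$ is consequently constant on a $C^1$ neighbourhood of almost every path of $V$. So the number of modes of $\hat f_h$ within $\eta T$ of $x_0$ has the same limiting distribution under $F$ and under $G_n$. Letting $T\to\infty$ in (4.9) proves (3.3). □

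## References

Ameijeiras-Alonso, J., Crujeiras, R.M., Rodríguez-Casal, A., 2019. Mode testing, critical bandwidth and excess mass. TEST 28, 900–919.

Cheng, M.-Y., Hall, P., 1998a. On mode testing and empirical approximations to distributions. Statist. Probab. Lett. 39, 245–254.

Cheng, M.-Y., Hall, P., 1998b. Calibrating the excess mass and dip tests of modality. J. Roy. Statist. Soc. Ser. B 60, 579–589.

Cheng, M.-Y., Hall, P., 1999. Mode testing in difficult cases. Ann. Statist. 27, 1294–1315.

Cramér, H., Leadbetter, M.R., 1967. Stationary and Related Stochastic Processes. Wiley, New York.

Davies, P.L., Kovac, A., 2004. Densities, spectral densities and modality. Ann. Statist. 32, 1093–1136.

Hall, P., York, M., 2001. On the calibration of Silverman's test for multimodality. Statist. Sinica 11, 515–536.

Hartigan, J.A., 2000. Testing for antimodes. In: Gaul, W., Opitz, O., Schader, M. (Eds.), Data Analysis. Springer, Berlin, pp. 169–181.

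Hartigan, J.A., Hartigan, P.M., 1985. The dip test of unimodality. Ann. Statist. 13, 70–84.

Karlin, S., 1968. Total Positivity, Vol. I. Stanford University Press, Stanford.

Kesten, H., 1963. On the number of self-avoiding walks. J. Math. Phys. 4, 960–969.

Kiefer, J., Wolfowitz, J., 1976. Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrscheinlichkeitstheorie verw. Gebiete 34, 73–85.

Mammen, E., Marron, J.S., Fisher, N.I., 1992. Some asymptotics for multimodality tests based on kernel density estimates. Probab. Theory Related Fields 91, 115–132.

Müller, D.W., Sawitzki, G., 1991. Excess mass estimates and tests for multimodality. J. Amer. Statist. Assoc. 86, 738–746.

Silverman, B.W., 1981. Using kernel density estimates to investigate multimodality. J. Roy. Statist. Soc. Ser. B 43, 97–99.
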